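# The Number of Steps Needed for Sequential Text-Term Selection

Claude

*Autonomous unpublished manuscript*

Sequential methods screen a huge dictionary of phrases by examining a limited set of candidates in each step. In this article, we determine how few steps are possible for methods that see the documents only through the indicators of the terms they examine. Documents have at most $L$ words from a vocabulary of $d\le L$ words, and $k=L^{1+o(1)}\gg L$ terms of each length may be retained. The relevant terms are bounded in number, their correlations with the response are bounded away from zero, and the response has bounded kurtosis. For a fixed maximum term length $q$, $d=L$, and $k^c$ candidates per step with an integer $c\ge2$, screening consistency takes exactly $\lceil\log_c q\rceil$ steps. When terms of all lengths are allowed and the budget is $L^c\ge dk$, the optimal number of steps has order $1+\log L/\log(1+c)$. The upper bound rests on a randomized algorithm that reconstructs any string in $O(\log L)$ rounds of $dL$ substring queries. This improves the $O(\log^2L)$ rounds of Margaritis and Skiena, and no polynomial number of queries per round gives a smaller order.

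KEY WORDS: Adaptivity; Lower bound; Screening consistency; String reconstruction; Term selection.

## 1. INTRODUCTION

Text regression explains a response by the words and phrases that occur in a document. Phrases preserve word order, but $d$ words generate about $d^q$ terms of length at most $q$. Even marginal screening (Fan and Lv 2008) cannot evaluate them all.

Wang, Liu, and Wang (2021) therefore proposed to screen sequentially, in the spirit of levelwise pattern mining (Agrawal and Srikant 1994). Their method keeps $k$ terms of one length, attaches a retained word to either end, and ranks the resulting candidates by correlation. After the pass over single words, it uses $q-1$ steps. Each step has at most $2dk$ candidates, where $d\le k$ now counts the retained words.

In this article, we ask how far the number of steps can be reduced. The candidates within a step can be evaluated in parallel, but each new step needs another pass over the corpus or another exchange with its owner. We allow any rule for choosing candidates, provided that the documents are accessed only by asking which of them contain a given term.

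For a single document, this is the problem of reconstructing a string from substring queries. Skiena and Sundaram (1995) showed that order $dL$ queries are necessary and sufficient for a string of length $L$. Margaritis and Skiena (1995) introduced the version with rounds. Over a fixed alphabet, they obtained $O(\log^2L)$ rounds with linearly many queries per round, the bound still quoted by Afshar et al. (2020). Doubling the term length, an idea that goes back to Karp, Miller, and Rosenberg (1972), gives $O(\log L)$ rounds at roughly quadratic cost. Guo, Holland, and Wu (2026) address that cost in private substring mining, where the aim is a small running time. For random strings far fewer rounds suffice (Frieze and Halldórsson 2002; Tsur 2010). The lower bounds that we know concern the total number of queries or a single round (Margaritis and Skiena 1995; Tsur 2005).

We obtain three results, under the conditions of Section 2.1.

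1. For fixed $q$ and a large vocabulary, $k^c$ candidates per step lead to exactly $\lceil\log_cq\rceil$ steps. At the budget $2k^2$, the $q-1$ steps of Wang, Liu, and Wang (2021) are thus optimal for their choice $q=3$, and for no larger $q$.
2. When terms of all lengths are allowed, every polynomial budget requires order $\log L$ steps, even with two words in the vocabulary.
3. In that setting, $O(\log L)$ steps are attainable with only $dk$ candidates per step. Hence the speed of doubling is available at the per-step cost of adding one word.

Section 2 sets up the problem and states the lower bounds. Section 3 presents the new algorithm, and Section 4 discusses limitations. All proofs are in the appendices.

## 2. LOWER BOUNDS FOR SEQUENTIAL TERM SELECTION

### 2.1. Model and Notations

Let $\mathcal W$ be a known vocabulary of $d$ words. One may regard it as the result of a first pass over single words, which we do not count as a step. A *term* is a finite sequence of words. We write $|v|$ for its length, $uv$ for concatenation, and $v\subset S$ if $v$ occurs contiguously in $S$.

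The pairs $(S_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. Each document $S_i$ has at most $L$ words and may be empty, and

$$Y_i=\beta_0+\sum_{v\in\mathcal F_1}\beta_v\,\mathcal I(v\subset S_i)+\varepsilon_i .$$

Here $\varepsilon_i$ is noise with mean zero, and the set $\mathcal F_1$ of relevant terms contains only terms of length at most $q\le L$.

An *$r$-step procedure with budget $N$* knows all the responses. In each step it names at most $N$ terms of length at most $q$ and receives the column $\{\mathcal I(v\subset S_i)\}_{i\le n}$ of each. Its choices may be randomized and may depend on everything received in earlier steps. It finally reports a screened model $\hat{\mathcal F}$ with at most $k$ terms of each length. Reported terms need not have been examined.

Fix constants $s\ge1$, $\rho\in(0,1/2]$ and $\kappa\ge3$. We impose the following conditions.

(A1) $|\mathcal F_1|\le s$, and $|\mathrm{corr}\{\mathcal I(v\subset S),Y\}|\ge\rho$ for every $v\in\mathcal F_1$.

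(A2) $E(Y-EY)^4\le\kappa\,\mathrm{var}(Y)^2<\infty$.

The *coverage* of a procedure is the infimum of $\Pr(\mathcal F_1\subset\hat{\mathcal F})$ over these distributions. The procedure is *screening consistent* if its coverage tends to one. Limits are taken as $n\to\infty$ with

$$L\to\infty,\qquad 2\le d\le L,\qquad k/L\to\infty,\qquad k=L^{1+o(1)}. \tag{1}$$

An example is $k=\lfloor n/\log n\rfloor$ and $L=\lfloor n/\log^2n\rfloor$. Some relation between $k$ and $L$ is unavoidable, because one document can contain nearly $L$ perfectly collinear terms of the same length.

### 2.2. The Number of Steps Required

We begin with a fixed maximum length, where the answer is exact.

**Theorem 1.** Fix integers $q\ge2$ and $c\ge2$. Assume (1), $d=L$, and $k^c\le N\le k^{c+o(1)}$. Under (A1) and (A2), there is a screening consistent procedure with $\lceil\log_cq\rceil$ steps. The coverage of every procedure with fewer steps tends to zero.

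The next bound is nonasymptotic. It covers long terms, small vocabularies and arbitrarily large budgets.

**Theorem 2.** Let $d,L\ge2$ and $N=L^c\ge k$, where $c\ge1$ is real. If

$$(2c+8)^{r+1}\log_2L\le\min\big(q,\sqrt L/4\big), \tag{2}$$

then every $r$-step procedure with budget $N$ has coverage at most $1/L$. This holds for every $n$, even if terms longer than $q$ may be examined.

Neither lower bound comes from weak signals. The examples have one relevant term, and each of its subterms is exactly as correlated with the response as the term itself. Word-by-word extension with $k\ge L$ succeeds on them.

The obstacle is a hierarchy of phrases, each built from copies of the previous one separated by random words. Decoys ensure that a step can uncover only one level of the hierarchy. The phrases resemble the words of Zimin (1984), and hiding one layer per round is a standard way to bound adaptivity (e.g., Balkanski and Singer 2018). For the exact constant in Theorem 1, we also draw the separating words from nested random vocabularies.

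## 3. A METHOD WITH LOGARITHMICALLY MANY STEPS

Under (A1) and (A2), it suffices to find all terms of $\lfloor k/L\rfloor$ documents (Lemma 1). We therefore consider one document $T$. A *query* asks whether a term is *present*, that is, contained in $T$.

A *frame* is a set of nonempty present terms, none of which contains another. The occurrences of its members in $T$ are its *anchors*. A *link* is a term that runs from the start of one anchor to the end of the next. The algorithm maintains a frame and the set of its links, without knowing their positions.

Step 1 (*Initialization*). Find the present words, which form the frame $Z_0$, and the present two-word terms, which are its links.

Step 2 (*Sequential thinning*). Given $Z_j$ and its links, proceed as follows, and stop when $Z_{j+1}$ is empty.

(2.1) (*Gluing*). Find all terms made of at most 900 consecutive links.

(2.2) (*Thinning*). Among them, select a frame $Z_{j+1}$ with at most half as many anchors in expectation.

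(2.3) (*Long links*). Find the remaining links of $Z_{j+1}$, which cross periodic stretches.

Step 3 (*Unwinding*). Go back through the frames, restoring the two ends of $T$ at each level.

The thinning rule is the synchronizing set of Kempa and Kociumaka (2019). The main new ingredient is the gluing step, which decides which left continuations of a term occur with which right continuations. At level $j$, a direct search takes about $R_j=\log L/(j+1)$ rounds, and these sum to order $\log L\log\log L$. We use a random sample to locate the terms with many left continuations and treat all of them at once. The others have few left continuations and can be swept quickly. Apart from a geometrically decaying term, the cost falls to $R_j^{3/4}$, which sums to $O(\log L)$.

**Theorem 3.** There is an absolute constant $C$ with the following property. For all $d,L\ge2$, a randomized algorithm determines any document of at most $L$ words in at most $C\log L$ rounds of at most $dL$ queries. It succeeds with probability at least $1/2$ and otherwise reports failure. Consequently, if $q=L$ and $N\ge dk$, then under (1), (A1) and (A2) there is a screening consistent procedure with at most $C\log L$ steps.

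**Corollary 1.** Assume (1), (A1), (A2), $q=L$, and $N=L^c\ge dk$, where $c$ may depend on $n$. Up to absolute constant factors, the least number of steps that permits screening consistency is

$$1+\frac{\log L}{\log(1+c)}.$$

For $2\le d\le L$, this is also the order of the number of rounds needed to reconstruct an arbitrary string with probability $1/2$ from $L^c\ge dL$ queries per round.

Thus raising the budget from $dk$ to any fixed power of $L$ saves only a constant factor. The upper bounds also need no heredity condition, whereas extension of correlated terms can reach a relevant term only if a chain of its subterms survives.

## 4. CONCLUDING REMARKS

We have found the number of steps that sequential term selection needs, exactly for fixed $q$ and a large vocabulary, and up to constants for $q=L$.

The lower bounds are worst-case statements about long documents accessed through term indicators. They do not restrict an analyst who can read and index the raw text. The constant in Theorem 3 is large, so that result settles an order of magnitude and is not a practical proposal. We do not know whether its randomization can be removed, or whether $O(\log L)$ rounds are possible with only $O(dL)$ queries in total.

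## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

Two lemmas reduce screening to questions about a single document.

**Lemma 1.** Suppose that an algorithm lists all terms of length at most $q$ in a document with probability at least $1/2$, and otherwise lists nothing. Apply it independently to the first $D=\lfloor k/L\rfloor$ documents, or to all $n$ if $n$ is smaller. Under (1), (A1) and (A2), the union of the lists is a screened model whose coverage tends to one.

*Proof.* The union has at most $DL\le k$ terms of each length. For $v\in\mathcal F_1$, let $\pi=\min\{\Pr(v\subset S),\Pr(v\not\subset S)\}$. By Hölder's inequality,
$$|\mathrm{cov}\{\mathcal I(v\subset S),Y\}|\le\pi^{3/4}\kappa^{1/4}\mathrm{var}(Y)^{1/2}.$$
The indicator has variance at least $\pi/2$, so $\pi\ge\rho^4/(4\kappa)$. Some relevant term is therefore missed with probability at most $s\{1-\rho^4/(8\kappa)\}^{\min(D,n)}\to0$. □

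**Lemma 2.** Let $(T,u)$ be random, with $u\subset T$, $1\le|u|\le q$ and $|T|\le L$. Consider deterministic algorithms that make $r$ rounds of $N$ admissible queries about $T$ and then list at most $k$ terms of each length. If each lists $u$ with probability at most $\alpha$, then every $r$-step procedure with budget $N$ has coverage at most $\alpha$.

*Proof.* Given $(T,u)$, let $S$ equal $T$ or the empty document, each with probability $1/2$. Let $Y=\mathcal I(u\subset S)+\varepsilon$ with an independent $\varepsilon\sim\mathcal N(0,1/4)$. The correlation is $2^{-1/2}$ and the kurtosis is $5/2$, so (A1) and (A2) hold.

The vector $\chi=\{\mathcal I(S_i=T)\}_{i\le n}$ and the responses are independent of $(T,u)$. The column of a nonempty term $v$ is $\mathcal I(v\subset T)\chi$. Conditioning on $\chi$, the responses and the random seed thus turns a procedure into a deterministic algorithm. Averaging over $(T,u)$ finishes the proof. □

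*Proof of Theorem 1.* The proof has four parts.

(1) *Upper bound.* Suppose that all terms of length at most $m$ in a document are known. There are at most $L$ of each length. Cut a term of length $\ell\le cm$ into at most $c$ blocks of prescribed lengths, each at most $m$. This leaves at most $L^c$ candidates for each $\ell$. For $m=1$ the vocabulary supplies the blocks.

Each step therefore multiplies the known length by $c$, using at most $qL^c$ queries per document. Since $DqL^c\le k^c$ once $D\ge q$, Lemma 1 applies.

(2) *Construction.* Let $r=\lceil\log_cq\rceil-1$, so that $c^r+1\le q$. For $0\le j\le r+1$, put
$$\eta_j=(c+2)^{j-r-1},\qquad m_j=\lfloor L^{1-\eta_j}\rfloor .$$
Fix a set $A_0$ of $m_0$ words and a further word $\#$. For $1\le j\le r$, let $A_j$ be a uniform random $m_j$-subset of $A_{j-1}$. Given these sets, draw all the words $x_{j,i}$ below independently, with $x_{j,i}$ uniform on $A_j$. Let $W_0$ be empty and define

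$$W_{j+1}=W_jx_{j,1}W_j\cdots x_{j,c-1}W_j\quad(j<r),\qquad W_{r+1}=W_rx_{r,1}W_rx_{r,2}W_r .$$

Then $|W_j|=c^j-1$ for $j\le r$. The relevant term $u=x_{r,1}W_rx_{r,2}$ has length $c^r+1\le q$.

For $j\le r$, the *pieces of level $j$* are the terms $W_jaW_j$ with $a\in A_j$. The only piece of level $r+1$ is $W_{r+1}$. Let $T$ list all pieces, with $q$ copies of $\#$ before and after each. Define $T^{(j)}$ in the same way from the pieces of level at most $j$. We have $|T|=O(m_0)\le L$ for large $L$.

Let $\mathcal G_j$ be generated by $A_0,\dots,A_j$ and $W_0,\dots,W_j$. It determines $T^{(j)}$.

(3) *Queries that see beyond level $j$.* Let $1\le j\le r$, and suppose that $|v|\le q$, $v\subset T$ and $v\not\subset T^{(j)}$. Then $v$ lies in one piece of level above $j$, padded with copies of $\#$. That piece consists of copies of $W_j$ separated by single words of $A_j$, which we call junctions.

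If $v$ covered at most one junction, it would lie in a padded piece of level $j$. So $v$ contains $aW_ja'$ for two consecutive junctions $a,a'$. There are at most $c$ possible types of such a pair. Either $(a,a')=(x_{j,i},x_{j,i+1})$ for some $i$, or $j<r$ and $(a,a')$ belongs to $A_{j+1}\times\{x_{j,1}\}$ or to $\{x_{j,c-1}\}\times A_{j+1}$.

Condition on $\mathcal G_{j-1}$, and fix a type and a term of length $|W_j|+2$.

- Its middle equals $W_j$ with probability at most $m_{j-1}^{-(c-1)}$, independently of $A_j$, $A_{j+1}$ and the $x_{j,i}$.
- One end equals the required $x_{j,i}$ with probability at most $1/m_{j-1}$, because $x_{j,i}$ is uniform on $A_{j-1}$.
- Given also $A_j$ and $x_{j,i}$, the other end has the required form with probability at most $m_{j+1}/m_j$.

A fixed query thus distinguishes $T$ from $T^{(j)}$ with conditional probability at most $qc\,m_{j-1}^{-c}m_{j+1}/m_j$.

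(4) *Lower bound.* Run a deterministic algorithm, answering round $j$ from $T^{(j)}$. Its queries in round $j$ are then $\mathcal G_{j-1}$-measurable. The probability that some answer differs from the answer for $T$ is at most

$$\sum_{j=1}^r Nqc\,m_{j-1}^{-c}\frac{m_{j+1}}{m_j}=\sum_{j=1}^rL^{c\eta_{j-1}+\eta_j-\eta_{j+1}+o(1)}\to0,$$

because $\eta_{j+1}=(c+2)\eta_j$. Outside this event, the run coincides with the true run.

Its output is $\mathcal G_r$-measurable. Given $\mathcal G_r$, the term $u$ is uniform on $m_r^2\ge L^{3/2-o(1)}$ values, so it is listed with probability at most $k/m_r^2\to0$. Lemma 2 completes the proof. □

*Proof of Theorem 2.* Use two words, 0 and 1. Let $b=\lceil\frac12\log_2L\rceil$ and $t=\lceil2c+6\rceil$, so that $2^{bt}\ge NL^3$. Let $a_1,\dots,a_{2^b}$ list the blocks in $\{0,1\}^b$. With $W_0$ empty and independent uniform blocks $x_{j,i}$, define

$$W_j=W_{j-1}x_{j,1}W_{j-1}\cdots x_{j,t}W_{j-1},\qquad T_j=W_ja_1W_ja_2\cdots W_ja_{2^b}.$$

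Take $T=T_1\cdots T_{r+1}$ and $u=W_{r+1}$. Since $|W_j|+b=b(t+1)^j$, condition (2) gives $|u|\le q$ and $|T|\le2^{b+1}b(t+1)^{r+1}\le L$.

For $1\le j\le r$, the term $V_j=T_1\cdots T_jW_j$ is a prefix of $T$. We claim that a present term $v$ not containing $W_j$ occurs in $V_j$. Indeed, $T_j\cdots T_{r+1}$ alternates between copies of $W_j$ and blocks. An occurrence of $v$ that ends beyond $V_j$ covers no whole copy of $W_j$, so $v\subset W_jaW_j$ for some block $a$. All such terms occur in $V_j$.

Now answer round $j$ from $V_j$. The queries of round $j$ then depend only on $W_1,\dots,W_{j-1}$, given which $W_j$ is uniform on $2^{bt}$ terms of equal length. Queries longer than $L$ receive a negative answer in any case. One of the others contains $W_j$ with probability at most $NL2^{-bt}\le L^{-2}$.

If this happens in no round, the run coincides with the true run. Its output depends only on $W_1,\dots,W_r$, and contains $u$ with probability at most $k2^{-bt}\le L^{-2}$. Lemma 2 applies with $\alpha=(r+1)L^{-2}\le1/L$. □

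## APPENDIX B: PROOFS OF THEOREM 3 AND COROLLARY 1

We may assume that $L$ exceeds an absolute constant and that $T$ is nonempty. Put $\lambda=\log\log L$. Queries longer than $L$ need not be asked. Until the last part of the proof, a round may contain any number of queries.

The first lemma combines tree search by weight, as in Fici, Prezza, and Venturini (2020), with the doubling search of Bentley and Yao (1976).

**Lemma 3 (One-sided search).** Let $v$ be a known present term with $\nu$ occurrences. Let $H$ be a known prefix-closed set of terms of length at most $L$, viewed as a tree with at most $M$ leaves. Let $P$ be the number of $y\in H$ with $vy$ present. For $B\ge2$, put $h=1+\lfloor\log_BM\rfloor$. All present terms $vy$ and $vya$, with $y\in H$ and $a\in\mathcal W$, can be found in $3h$ rounds with
$$O\{dP+\lambda B\min(P,h\nu)\}$$
queries. The same holds for extension to the left.

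*Proof.* Give a node with $w$ leaves below it the rank $\lfloor\log_Bw\rfloor$. Call a maximal connected set of nodes of equal rank a cluster. A path from the root meets at most $h$ clusters. A cluster of rank $i$ has fewer than $B$ leaves, because each has weight at least $B^i$ and its top node has weight below $B^{i+1}$. It therefore splits into fewer than $B$ disjoint downward paths.

On such a path, the nodes $y$ with $vy$ present form an initial segment, say of length $p$. We use three rounds.

1. Query positions $1,2,4,16,256,\dots$, at cost $O(\lambda)$. Stop if $p=0$.
2. Query the powers of two up to the square of the last successful position. This costs $O(p)$ and determines $p$ within a factor of two.
3. Query all nodes up to the resulting bound, and their one-word extensions, at cost $O(dp)$.

This reveals which clusters directly below have a present top node, and only those are processed next. The number of processed clusters is at most $P$. It is also at most $h\nu$, because each occurrence of $v$ follows one path. □

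For the next lemma, we are given a set of terms called *centers*. Each center $z$ has known nonempty sets $\mathcal X_z$ and $\mathcal Y_z$ of at most $L$ terms, such that all $xz$ and $zy$ are present. No member of $\mathcal X_z$ is a suffix of another, and no member of $\mathcal Y_z$ is a prefix of another.

The *left reach* of an occurrence of $z$ is the length of the longest suffix of a member of $\mathcal X_z$ that immediately precedes it. The *right reach* is defined symmetrically. We call these data a *gluing problem of size $K$* if the centers have at most $K\le L$ occurrences in total, and the left reaches and the right reaches each sum to at most $L$.

**Lemma 4 (Gluing).** Let $2\le B\le L$ and $R=\log L/\log B$, and let $t$ be an integer with $1\le t\le R^{1/4}$. In a gluing problem of size $K$, all present terms $xzy$ with $x\in\mathcal X_z$ and $y\in\mathcal Y_z$ can be found in $O(R/t)$ rounds. The expected number of queries is $O(t^2Q)$, where
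$$Q=dL+\lambda B\min(L,KR).$$
The algorithm reports failure with probability at most $L^{-2}$ and is otherwise correct. It need not know $K$.

*Proof.* For $x\in\mathcal X_z$ and $0\le i\le t$, let $x^i$ be the shortest suffix of $x$ shared by at most $L^{1-i/t}$ members of $\mathcal X_z$. Call it a left $i$-node, and call $x^{i+1}$ a child of $x^i$. Then $x^0$ is empty and $x^t$ determines $x$. No left $i$-node of $z$ is a suffix of another. Define right $j$-nodes from prefixes of $\mathcal Y_z$ in the same way.

An *$(i,j)$-cell* is a triple $(\xi,z,\zeta)$ of a left $i$-node, its center and a right $j$-node, with $\xi z\zeta$ present. Its *left children* are the $(i+1,j)$-cells obtained by replacing $\xi$ with a child. Right children are defined likewise. Cells with $i=0$ or $j=0$ are known. Once the $(t,t)$-cells are known, one query for each solves the problem.

For fixed $(i,j)$, an occurrence of a center belongs to at most one cell. A *batch* consists of one search by Lemma 3 from each of some $(i,j)$-cells, within the suffixes of $\mathcal X_z$ or within the prefixes of $\mathcal Y_z$. Over a batch, $\sum\nu\le K$, and $\sum P\le K+L\le2L$ by the bound on the reaches. With parameter $B$ we have $h\le2R$, so a batch costs $O(Q)$.

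(1) *Sampling.* Let $\Delta=B^{\sqrt R}$. For each center and each $i\ge1$, mark every left $i$-node independently with probability $1/\Delta$. For each marked $\xi$, search to the right of $\xi z$ through all prefixes of $\mathcal Y_z$, with parameter $\Delta$ in place of $B$. This takes $O(\sqrt R)$ rounds. The marking probability cancels the factor $\Delta$ in the cost, so the expected cost is $O(tQ)$.

Call an $(i,j)$-cell with $i,j<t$ *flagged* if one of its left children has a marked left node. All flagged cells are now known. A cell with more than $4\Delta\log L$ left children is unflagged with probability at most $L^{-4}$, and there are at most $t^2K\le L^2$ cells to consider. With probability at least $1-L^{-2}$, every unflagged cell therefore has at most $4\Delta\log L$ left children. We report failure if an exception is met below.

(2) *Flagged cells.* Let $\xi$ be a left $i$-node. Consider the suffixes that extend $\xi$ and are shared by more than $L^{1-(i+1)/t}$ members of $\mathcal X_z$. If there are none, $\xi$ is its own only child. Otherwise they form a tree with at most $L^{1/t}$ leaves, and every child of $\xi$ extends a node of this tree by one word.

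Lemma 3 thus finds the left children of a cell in $O(R/t)$ rounds, and the same holds for right children. Find the left children of all flagged cells simultaneously, and then the right children of those. This uses at most $2t^2$ batches. It gives all $(i+1,j+1)$-cells below each flagged $(i,j)$-cell.

(3) *Unflagged cells.* Process the pairs $(i,j)$ in increasing order of $i+j$, with equal sums in parallel. When $(i,j)$ is reached, all cells of types $(i,j)$, $(i+1,j)$ and $(i,j+1)$ are known.

From each right child of an unflagged cell, search to the left in the tree spanned by the left nodes of that cell's left children. This finds all $(i+1,j+1)$-cells below it. The tree has at most $4\Delta\log L$ leaves. Since $\log\log L=\log R+\log\log B$, the search takes $O(\sqrt R)$ rounds. The sweep uses $t^2$ batches and $O(t\sqrt R)=O(R/t)$ rounds. □

Put $\tau=300$. In a string $\Lambda$ of $m$ symbols, a *factor* is a contiguous part, and a *window* is a factor of length $\tau$. Call a factor *periodic* if it has a period of at most $\tau/3$. A string with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$ (Fine and Wilf 1965). This gives the following fact.

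(F) Two periodic factors that overlap in at least $2\tau/3$ symbols have the same least period, and their union has that period.

Order the distinct nonperiodic windows uniformly at random. Following Kempa and Kociumaka (2019), *select* a factor of length $2\tau$ if it contains a nonperiodic window and the least such window is its prefix or its suffix. We include the analysis for completeness.

**Lemma 5 (Thinning).** (i) The expected number of occurrences of selected factors is at most $m/2$. (ii) A factor of length at least $3\tau-1$ that contains no selected factor is periodic.

*Proof.* (i) We may assume $m\ge600$. Split the starting positions of nonperiodic windows into maximal intervals. By (F), an interval lying between two periodic windows has at least 100 positions. There are thus at most $m/100+2\le m/75$ intervals.

Equal windows at distance at most 100 are periodic. Hence, if an interval has $g$ positions from $i$ onward, the factor starting at $i$ is selected through its prefix with probability at most $1/\min(g,100)$. These probabilities sum to at most
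$$\frac m{100}+\frac m{75}\sum_{g\le100}\frac1g<\frac m{10}.$$
Suffixes contribute the same bound.

(ii) Take a part of length $3\tau-1$. If it has a nonperiodic window, consider an occurrence of the least one. It is the prefix or the suffix of a factor of length $2\tau$ inside that part, and this factor is selected. So all windows are periodic, and (F) applies. □

*Proof of Theorem 3.* The proof has five parts.

(1) *Frames.* Let $Z$ be a frame with $K\ge1$ anchors. No anchor lies inside another, so both their starts and their ends increase strictly. Let $\Lambda$ be the string of the $K-1$ successive links.

A link contains exactly two occurrences of members of $Z$, one at each end, and every present term with this property is a link. In particular, no link is a prefix or suffix of another, and every occurrence of a link joins consecutive anchors.

For a sequence $w$ of links with matching ends, let $\langle w\rangle$ be the term obtained by overlapping them at those ends. Occurrences of $\langle w\rangle$ in $T$ then correspond exactly to occurrences of $w$ in $\Lambda$.

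(2) *Gluing and thinning.* Suppose that the factors of $\Lambda$ of length at most $\ell$ are known, where $\ell\ge1$. Take as centers the terms $z=\langle w\rangle$ for factors $w$ of length $\ell-1$, or the members of $Z$ if $\ell=1$. Let $\mathcal X_z$ consist of the $x$ with $xz=\langle ew\rangle$ for a factor $ew$ of length $\ell$. Define $\mathcal Y_z$ symmetrically.

The centers have at most $K$ occurrences. No anchor starts strictly between the start of $xz$ and the start of $z$. So no member of $\mathcal X_z$ is a suffix of another, and a left reach cannot pass the start of the preceding anchor. The left reaches therefore sum to at most $L$, and the right side is symmetric.

This is a gluing problem of size $K$, and its solution gives the factors of length $\ell+1$. Fewer than $3\tau$ applications of Lemma 4 give all factors of length at most $3\tau$.

Let $Z'=\{\langle w\rangle:w\text{ is selected}\}$. This is a known frame, and by Lemma 5 it has at most $K/2$ anchors in expectation. Its links that span at most $3\tau$ old links are already known.

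(3) *Long links.* A *run* is a maximal periodic stretch of $\Lambda$ of length at least $2\tau-1$. An *entry* is a nonperiodic factor $eG$ of length $2\tau$ in which $e$ is a link and $G$ is periodic. Every occurrence of an entry marks the start of a run. *Exits* are defined symmetrically.

By Lemma 5(ii), each remaining link of $Z'$ has the form $\langle eG'e'\rangle$ with $G'$ periodic. Selected factors are nonperiodic, so $G'$ is a run, and $eG'e'$ begins with an entry and ends with an exit.

The *pattern* of a run is the infinite sequence of words spelled by continuing its period in both directions. A link that follows the run differs from the link that would continue the period, and neither is a prefix of the other. So $T$ first departs from the pattern at a position inside both links. The same holds on the left.

By (F), distinct runs overlap in fewer than $2\tau/3$ links. We obtain the following fact.

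(G) The first $2\tau-1$ links of a run end beyond the link that follows any earlier run, and hence beyond that earlier run's right departure.

For each entry $eG$, search to the right of $\langle eG\rangle$ along its pattern, using Lemma 3 with $M=1$ and $B=2$. By (G), the matched stretches of $T$ are disjoint. These searches therefore take three rounds and $O(dL+\lambda K)$ queries.

Keep the resulting present terms whose last word departs from the pattern. Write each as $xz$, where $z$ starts at the left departure inside $e$. Searching to the left from the exits gives terms $zy$ in the same way. Take as centers the $z$ obtained from both sides, with the corresponding sets $\mathcal X_z$ and $\mathcal Y_z$. Every long link is one of the terms $xzy$.

We check that this is a gluing problem of size $K$.

- By (G), a term $xz$ contains only one entry, at its start. So no member of $\mathcal X_z$ is a suffix of another, and $|\mathcal X_z|\le L$.
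- An occurrence of a center contains $\langle G\rangle$ and extends exactly between the two departures of the run containing that copy of $G$. By (G), this run is unique. Distinct occurrences have distinct runs, so there are at most $K$ occurrences.
- That copy of $G$ begins the run, because the left departure lies within the link that would continue the period. Since $e$ contains only two anchors, the left reach cannot pass the start of the anchor preceding the run. The left reaches thus sum to at most $L$.

The right side is symmetric. One more application of Lemma 4 gives a list of present terms containing all long links, and the links among them are recognized by part (1). Hence $Z'$ and all its links are known.

(4) *Unwinding.* Let $\Lambda_j$ be the link string of $Z_j$. Let $U_j$ be the part of $T$ from the first through the last anchor of $Z_j$, so that $U_0=T$. The term $U_j$ occurs only once, since another occurrence would create another anchor.

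Let $Z_J$ be the last nonempty frame. By Lemma 5(ii), $\Lambda_J$ is shorter than $3\tau$ or periodic. In the first case $U_J$ is already known. In the second, $\Lambda_J$ has at most $\tau/3$ distinct windows and is determined by its first window and its length. This leaves $O(L)$ candidates for $U_J$, and the longest present one is correct.

Now suppose that $U_{j+1}$ is known. Consider the part of $\Lambda_j$ that begins just after the start of its last selected factor. Its first $2\tau-1$ links are known. By Lemma 5(ii), it is a known factor of length below $3\tau$, or it continues the period of those links. There are thus $O(L)$ candidates for the right extension of $U_{j+1}$ to the end of $U_j$. Since $U_{j+1}$ occurs once, the longest present candidate is correct. The left end is symmetric, so each level costs one round and $O(L)$ queries.

(5) *Total cost.* Initialization takes two rounds and $O(dL)$ queries. If $K_j$ is the number of anchors of $Z_j$, then $EK_j\le2^{-j}L$. We report failure if the frame at level $\lceil\log_2L\rceil+3$ is nonempty, which has probability at most $1/8$.

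At level $j$, apply Lemma 4 with

$$B_j=2^{1+j/8},\qquad R_j=\frac{\log_2L}{1+j/8},\qquad t_j=\big\lfloor\min\big(R_j^{1/4},B_j\big)\big\rfloor .$$

Summing over the $O(\log L)$ levels, the number of rounds is

$$O\Big\{\sum_j\big(R_j^{3/4}+R_j/B_j\big)\Big\}=O(\log L).$$

Moreover, $E\min(L,K_jR_j)\le L\min(1,2^{-j}R_j)\le L(2^{-j}R_j)^{1/2}$. The expected number of queries is therefore

$$O\Big\{\sum_j\big(R_j^{1/2}dL+\lambda B_j^3\,2^{-j/2}R_j^{1/2}L\big)\Big\}=O\big(dL\log L+\lambda L\sqrt{\log L}\big)=O(dL\log L).$$

We also report failure if the number of queries would exceed eight times this bound. By Markov's inequality, this has probability at most $1/8$. The failures in Lemma 4 have total probability $O(L^{-2}\log L)\le1/8$.

Finally, split each round into rounds of at most $dL$ queries. This adds only $O(\log L)$ rounds and proves the first claim. Running the algorithm on at most $D$ documents in parallel needs at most $DdL\le dk$ terms per step, so Lemma 1 gives the second claim. □

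*Proof of Corollary 1.* If $c<5$, the upper bound is Theorem 3. If $c\ge5$, use part (1) of the proof of Theorem 1 with the multiplier $\lfloor c\rfloor-2$. Since $D\le L$ eventually, each step needs at most $DL^{\lfloor c\rfloor-1}\le N$ terms. The number of steps is $\lceil\log L/\log(\lfloor c\rfloor-2)\rceil$.

For the lower bound, at least one step is needed, by Lemma 2 with $T=u$ uniform on $\{0,1\}^L$. Theorem 2 shows that $(r+1)\log(2c+8)\ge\frac13\log L$ is also necessary for large $L$. Together these give the stated order.

Both upper bounds reconstruct the document. Conversely, an algorithm that reconstructs $T$ can list its at most $L$ terms of each length, so the lower-bound arguments apply to it with $k=L$. □
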